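# A One-Pass Proof of Enhanced Consistency for the Constrained Dantzig Selector

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Zheng and Lv (2016) showed that the constrained Dantzig selector has error bounds with the factor $\log n$ in place of the usual $\log p$. Their proof imports a $\log p$ bound from the theory of the Dantzig selector, uses it to count the selection errors, and then estimates the error a second time. We give a short, self-contained proof that needs no preliminary bound. It rests on a coordinatewise inequality that lets each selection error be absorbed by the lower bound on the design. The argument proves both main theorems of that paper, with the same or smaller explicit constants. It also lowers the required signal strength from order $(\log p)/\sqrt{n\log n}$ to order $\sqrt{(\log p)/n}$.

## 1. Introduction

With $n$ observations and $p$ covariates, of which $s$ are relevant, the Dantzig selector and the Lasso have squared estimation error of order $s(\log p)/n$ (Candès and Tao, 2007; Bickel et al., 2009). This rate is essentially minimax over all sparse vectors (Raskutti et al., 2011). When $\log p$ grows like a power of $n$, the logarithm is costly, and one would like to remove it for signals that are separated from zero.

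Several methods do so. Fan and Lv (2013) obtained $\log n$ rates in a thresholded parameter space by way of model selection consistency. For nonconvex penalties and their multistage relaxations, oracle rates at signal strength of order $\sqrt{(\log p)/n}$ appear in Zhang (2010), Wang et al. (2014) and Fan et al. (2018). Ndaoud (2020) obtained such rates for iterative hard thresholding. Kong et al. (2016) introduced the constrained Dantzig selector and proved $\log n$ rates for it without requiring exact selection. Their Theorem 1 assumes a uniform uncertainty principle, and their Theorem 2 a restricted eigenvalue condition.

The original proof, which is the only one we know of, makes two passes. The first invokes the proof of Theorem 1.1 of Candès and Tao (2007), or of Theorem 7.1 of Bickel et al. (2009), to obtain a $\log p$ error bound and hence a bound on the number of false signs. The second inserts this count into a new error estimate. It uses Lemma 3.1 of Candès and Tao (2007) for the first theorem and two optimization problems over a disk for the second. Since the count carries the factor $\log p$, the signal must be strong enough to offset it.

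Our proof dispenses with the first pass. The larger of the two tuning parameters matters only at a missed or falsely selected variable. At such a variable the estimation error is at least the threshold, so the constraint there is bounded by a small multiple of the error itself. That multiple can be moved to the other side of the inequality, and the $\log n$ rate appears at once. This has three consequences. First, no outside result is needed beyond the Gaussian tail bound, and there is no decomposition of the error into a sequence of blocks. Second, the signal condition is weakened by a factor of order $\sqrt{(\log p)/\log n}$. Third, $\log p$ is replaced by $\log n$ in the bound on false signs as well.

Several ingredients are borrowed, and each is proved below. The high probability event, the two-level bound on correlations and the counting of false signs by the threshold come from Kong et al. (2016). The cone inequality is standard (Candès and Tao, 2007). The cross-term estimate (10) is due to Cai and Zhang (2013), and our derivation of it is a dual form of the polytope lemma of Cai and Zhang (2014). Charging misclassified coordinates to the estimation error is the device behind the contraction arguments of Zhang (2010) and Fan et al. (2018). Our contribution is to observe that, for this estimator, one application of that device replaces the two-pass analysis.

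Section 2 recalls the estimator, Section 3 states the results and compares them with the original ones, and Section 4 comments on the assumptions. The Appendix contains the complete proofs.

## 2. The constrained Dantzig selector

We work in the setting of Kong et al. (2016). Let

$$
y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
$$

where the columns $x_1,\dots,x_p$ of $X$ have Euclidean norm $\sqrt n$ and $n\ge2$. The design is fixed; a random design independent of $\varepsilon$ is handled by conditioning. The support $S$ of $\beta_0$ has size $s$, with $1\le s\le n$. Put $\bar p=\max\{n,p\}$ and

$$
\lambda_0=c_0\sqrt{(\log n)/n},\qquad \lambda_1=c_1\sqrt{(\log \bar p)/n},\qquad c=\frac{\min\{c_0^2,c_1^2\}}{2\sigma^2}-1,
$$

where the positive constants $c_0,c_1$ are such that $\lambda_0\le\lambda_1$ and $c>0$.

For $\lambda>0$, let $\mathcal B_\lambda$ be the set of vectors in $\mathbb R^p$ whose nonzero entries all have magnitude at least $\lambda$. Call $\beta$ *feasible* if $\beta\in\mathcal B_\lambda$ and, for every $j$,

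$$
|n^{-1}x_j^T(y-X\beta)|\le
\begin{cases}\lambda_0,&\beta_j\ne0,\\ \lambda_1,&\beta_j=0.\end{cases}
\tag{1}
$$

A *constrained Dantzig selector* $\widehat\beta$ is a feasible vector of least $L_1$-norm. Our results hold simultaneously for all such minimizers.

The number of false signs is $\mathrm{FS}(\widehat\beta)=|\{j:\operatorname{sgn}(\widehat\beta_j)\ne\operatorname{sgn}(\beta_{0,j})\}|$. For an index set $T$, the vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere, and $X_T$ is the submatrix of columns indexed by $T$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We write $G=n^{-1}X^TX$. The "$k$ largest" entries of a vector are ranked by magnitude, with ties broken arbitrarily; if there are fewer than $k$ entries, all are taken.

## 3. Main results

We state each theorem in the form that the proof gives, and then compare it with its counterpart in Kong et al. (2016).

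### 3.1 Nonasymptotic compressed sensing properties

Let $\delta_s$ and $\theta_{s,k}$ be the smallest constants such that

$$
\big|v^TGv-\|v\|_2^2\big|\le\delta_s\|v\|_2^2,\qquad |v^TGw|\le\theta_{s,k}\|v\|_2\|w\|_2
$$

for all $v,w$ with disjoint supports of sizes at most $s$ and $k$, respectively.

**Theorem 1.** *Suppose that $\gamma=1-\delta_s-\theta_{s,s}>0$ and that $\beta_0\in\mathcal B_\lambda$ with $\lambda\ge4(\lambda_0+\lambda_1)/\gamma$. With probability at least $1-4n^{-c}$, the constrained Dantzig selector exists and obeys*

$$
\|\widehat\beta-\beta_0\|_1\le\frac{2\sqrt5\,s\lambda_0}{\gamma},\qquad
\|\widehat\beta-\beta_0\|_2\le\frac{\sqrt{5s}\,\lambda_0}{\gamma},\qquad
\mathrm{FS}(\widehat\beta)\le\frac{5s\lambda_0^2}{\gamma^2\lambda^2}.
$$

*If moreover $\lambda>\sqrt{5s}\,\lambda_0/\gamma$, then on the same event*

$$
\operatorname{sgn}(\widehat\beta)=\operatorname{sgn}(\beta_0),\qquad
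\|\widehat\beta-\beta_0\|_\infty\le2\lambda_0\|(n^{-1}X_S^TX_S)^{-1}\|_\infty .
\tag{2}
$$

This contains Theorem 1 of Kong et al. (2016). That theorem assumes $\gamma'=1-\delta_s-\theta_{s,2s}>0$ and

$$
\lambda\ge C^{1/2}(\lambda_0+\lambda_1)\frac{\lambda_1}{\lambda_0},
\tag{3}
$$

where its proof takes $C=(4/\gamma')^2$. Since $\gamma\ge\gamma'$ and $\lambda_1\ge\lambda_0$, these assumptions imply ours. Its loss bounds and its threshold for (2) are those above with $\gamma'$ in place of $\gamma$. Its bound on false signs is the larger quantity $Cs\lambda_1^2/\lambda^2$.

The results of Candès and Tao (2007) used in the original proof assume $\delta_{2s}+\theta_{s,2s}<1$, whereas Kong et al. (2016) state their condition with $\delta_s$. Theorem 1 covers both versions.

### 3.2 Sampling properties

**Condition 1.** *There are an integer $m\ge1$ and a constant $\kappa>0$ such that every $v\in\mathbb R^p$ with $\|v_{S^c}\|_1\le\|v_S\|_1$ satisfies*

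$$
n^{-1/2}\|Xv\|_2\ge\kappa\max\{\|v_S\|_2,\|v_M\|_2\},
$$

*where $M$ indexes the $m$ largest entries of $v$ outside $S$.*

The condition of Kong et al. (2016) has $m$ of the order of $s$ and uses at least $m$ entries outside $S$, so it implies this one.

**Theorem 2.** *Suppose that Condition 1 holds, put $K=2+\sqrt{s/m}$, and let $\beta_0\in\mathcal B_\lambda$ with $\lambda\ge3K(\lambda_0+\lambda_1)/\kappa^2$. With probability at least $1-4n^{-c}$, the constrained Dantzig selector exists and obeys*

$$
n^{-1/2}\|X(\widehat\beta-\beta_0)\|_2\le\frac{3\sqrt s\,\lambda_0}{\kappa},\qquad
\|\widehat\beta-\beta_0\|_1\le\frac{6s\lambda_0}{\kappa^2},
$$

$$
\|\widehat\beta-\beta_0\|_2\le\frac{3\sqrt{Ks}\,\lambda_0}{\kappa^2},\qquad
\mathrm{FS}(\widehat\beta)\le\frac{9Ks\lambda_0^2}{\kappa^4\lambda^2}.
$$

*If moreover $\lambda>3\sqrt s\,\lambda_0/\kappa^2$, then (2) holds on the same event.*

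Theorem 2 of Kong et al. (2016) assumes (3) with a constant $C_m$ in place of $C$. That constant is inherited from the preliminary $\log p$ bound and is not specified. Our result gives their theorem with $C_m=9K^2/\kappa^4$ or any larger value. Indeed, $K$ is bounded when $m$ is of the order of $s$, so the losses have the orders stated there. Our bound on false signs is at most their $C_ms\lambda_1^2/\lambda^2$, and the constant $3$ in the threshold for (2) is below their $2\sqrt5$.

### 3.3 Properties of computable solutions

An algorithm may return a feasible point that is not a global minimizer. The same proof gives a counterpart of Theorem 3 of Kong et al. (2016), with constants expressed through the sparse eigenvalue. It needs neither local optimality nor a comparison with the global minimizer.

**Theorem 3.** *Let $c_2,\kappa_0>0$, and suppose that $n^{-1/2}\|Xv\|_2\ge\kappa_0\|v\|_2$ whenever $\|v\|_0\le(1+c_2)s$. Let $\beta_0\in\mathcal B_\lambda$ with $\lambda\ge3(\lambda_0+\lambda_1)/\kappa_0^2$. With probability at least $1-4n^{-c}$, every feasible $\widehat\beta$ with $\|\widehat\beta\|_0\le c_2s$ satisfies the conclusions of Theorem 2, with $\kappa=\kappa_0$, $K=1$, and $3\sqrt{1+c_2}$ in place of $6$ in the $L_1$ bound.*

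## 4. Discussion

Kong et al. (2016) take $\lambda>\lambda_1$ throughout. Our theorems show that a constant multiple of $\lambda_1$ already suffices, so the factor $\lambda_1/\lambda_0$ in (3) was a cost of the preliminary count. The resulting order agrees with known lower bounds when $\log(p/s)$ is comparable to $\log p$. If $s/p\to0$ and nonzero coefficients may be as small as a fixed fraction less than one of $\sigma\sqrt{2\log(ep/s)/n}$, the minimax squared risk remains at least of order $\sigma^2s\log(ep/s)/n$ (Ndaoud, 2019; see Ndaoud, 2020, Section 1.1).

Normality is used only to bound the probability of the event $\mathcal E$ below. The rest of the argument is deterministic and applies to any error distribution and any $0<\lambda_0\le\lambda_1$ for which that event is likely.

## Appendix: Proofs of main results

### Proof of Theorem 1

**The event $\mathcal E$.** Let $\mathcal E$ be the event that $|n^{-1}x_j^T\varepsilon|\le\lambda_0$ for all $j\in S$ and $|n^{-1}x_j^T\varepsilon|\le\lambda_1$ for all $j\notin S$. Each $n^{-1}x_j^T\varepsilon$ is $N(0,\sigma^2/n)$, so

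$$
\mathrm{pr}(\mathcal E^c)\le2s\,n^{-c_0^2/(2\sigma^2)}+2p\,\bar p^{\,-c_1^2/(2\sigma^2)}\le4n^{-c}.
$$

We argue on $\mathcal E$, where $\beta_0$ is feasible. The feasible set is a finite union of closed sets, one for each support, so a minimizer $\widehat\beta$ exists.

**Basic inequalities.** This paragraph uses no condition on the design. Put

$$
h=\widehat\beta-\beta_0,\qquad g=Gh,\qquad \widehat S=\operatorname{supp}(\widehat\beta),\qquad J=S\cup\widehat S,\qquad \eta=\frac{\lambda_0+\lambda_1}{\lambda}.
$$

The vector $h$ vanishes outside $J$. Since $\widehat\beta,\beta_0\in\mathcal B_\lambda$, a false sign at $j$ forces $|h_j|\ge\lambda$. Hence

$$
\mathrm{FS}(\widehat\beta)\le\|h\|_2^2/\lambda^2.
\tag{4}
$$

Next, $g_j=n^{-1}x_j^T\varepsilon-n^{-1}x_j^T(y-X\widehat\beta)$. If $j$ lies in both $S$ and $\widehat S$, then $\mathcal E$ and (1) give $|g_j|\le2\lambda_0$. If $j$ lies in exactly one of them, they give $|g_j|\le\lambda_0+\lambda_1=\eta\lambda\le\eta|h_j|$. This is the key inequality:

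$$
|g_j|\le\max\big\{2\lambda_0 1_{\{j\in S\}},\ \eta|h_j|\big\}\qquad\text{for all } j\in J.
\tag{5}
$$

Finally, optimality gives $\|\beta_0\|_1\ge\|\widehat\beta\|_1\ge\|\beta_0\|_1-\|h_S\|_1+\|h_{S^c}\|_1$, that is,

$$
\|h_{S^c}\|_1\le\|h_S\|_1.
\tag{6}
$$

**Error bounds.** The assumption on $\lambda$ gives

$$
\eta\le\gamma/4,\qquad \lambda\ge8\lambda_0/\gamma.
\tag{7}
$$

*(i) The largest errors.* Let $T\subset J$ index the $s$ largest entries of $h$, and let $a=\|h_T\|_2/\sqrt s$ be their root mean square. Then

$$
|h_j|\le a\quad\text{for } j\notin T,
\tag{8}
$$

and, by (6),

$$
\|h_{T^c}\|_1\le\|h_{S^c}\|_1\le\|h_S\|_1\le\|h_T\|_1\le sa.
\tag{9}
$$

Let $v=Gh_T$, and let $U$ index the $s$ largest entries of $v$ outside $T$. In the sum $\sum_{j\notin T}|h_j||v_j|$, the weights $|h_j|$ are at most $a$ and total at most $sa$. Such a sum is largest when each index in $U$ has weight $a$. Therefore

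$$
|v^Th_{T^c}|\le a\|v_U\|_1=a\operatorname{sgn}(v_U)^TGh_T\le a\,\theta_{s,s}\sqrt s\,\|h_T\|_2=\theta_{s,s}\|h_T\|_2^2.
\tag{10}
$$

It follows that $h_T^Tg=h_T^TGh_T+v^Th_{T^c}\ge\gamma\|h_T\|_2^2$. By the Cauchy–Schwarz inequality and (5),

$$
\gamma^2a^2\le s^{-1}\|g_T\|_2^2\le4\lambda_0^2+\eta^2a^2.
$$

Moving the last term to the left and using (7), we get

$$
a^2\le\frac{64\lambda_0^2}{15\gamma^2}\le\frac{\lambda^2}{15}.
\tag{11}
$$

*(ii) Estimation losses and false signs.* By (9) and (11), $\|h\|_1\le2sa\le2\sqrt5\,s\lambda_0/\gamma$. Since $|J\setminus T|=|\widehat S\setminus S|\le\mathrm{FS}(\widehat\beta)$, inequalities (8), (4) and (11) give

$$
\|h\|_2^2\le sa^2+\mathrm{FS}(\widehat\beta)\,a^2\le sa^2+\tfrac1{15}\|h\|_2^2 .
$$

Thus $\|h\|_2^2\le\frac{15}{14}sa^2\le\frac{32}{7}s\lambda_0^2/\gamma^2\le5s\lambda_0^2/\gamma^2$. The bound on $\mathrm{FS}(\widehat\beta)$ follows from (4).

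*(iii) Signs and the $L_\infty$-loss.* If $\lambda>\sqrt{5s}\,\lambda_0/\gamma$, then $\|h\|_\infty<\lambda$, so there is no false sign. Hence $\widehat S=S$, the vector $h$ is supported on $S$, and $|g_j|\le2\lambda_0$ on $S$. Restricted to $S$, the equation $g=Gh$ has the invertible matrix $n^{-1}X_S^TX_S$. Solving it gives (2). ∎

### Proof of Theorem 2

The event $\mathcal E$ and inequalities (4)–(6) are unchanged. The assumption on $\lambda$ now reads $\eta K\le\kappa^2/3$.

*(i) Prediction loss.* Put $u=\kappa^{-1}n^{-1/2}\|Xh\|_2$, and let $M$ index the $m$ largest entries of $h$ outside $S$. By (6) and Condition 1, both $\|h_S\|_2$ and $\|h_M\|_2$ are at most $u$. Consequently $\|h_{S^c}\|_1\le\|h_S\|_1\le\sqrt s\,u$, and $|h_j|\le u/\sqrt m$ outside $S\cup M$. This gives

$$
\|h\|_\infty\le u,\qquad \|h\|_1\le2\sqrt s\,u,\qquad \|h\|_2^2\le2u^2+\frac{u}{\sqrt m}\|h_{S^c}\|_1\le Ku^2.
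\tag{12}
$$

By (5),

$$
\kappa^2u^2=\sum_{j\in J}h_jg_j\le2\lambda_0\|h_S\|_1+\eta\|h\|_2^2\le2\lambda_0\sqrt s\,u+\tfrac13\kappa^2u^2.
\tag{13}
$$

Hence $u\le3\sqrt s\,\lambda_0/\kappa^2$, which is the prediction bound.

*(ii) Other losses.* The $L_1$, $L_2$ and false sign bounds follow from (12) and (4). If $\lambda>3\sqrt s\,\lambda_0/\kappa^2$, then $\|h\|_\infty\le u<\lambda$. The matrix $X_S^TX_S$ is invertible by Condition 1 applied to vectors supported on $S$, so step (iii) of the previous proof gives (2). ∎

### Proof of Theorem 3

On $\mathcal E$, inequalities (4) and (5) hold for every feasible $\widehat\beta$, since their proofs did not use optimality. Put $u=\kappa_0^{-1}n^{-1/2}\|Xh\|_2$. As $\|h\|_0\le(1+c_2)s$, we have

$$
\|h\|_\infty\le\|h\|_2\le u,\qquad \|h_S\|_1\le\sqrt s\,u,\qquad \|h\|_1\le\sqrt{(1+c_2)s}\,u.
$$

Since $\eta\le\kappa_0^2/3$, inequality (13) holds with $\kappa_0$ in place of $\kappa$, and so $u\le3\sqrt s\,\lambda_0/\kappa_0^2$. The sparse eigenvalue assumption makes $X_S^TX_S$ invertible, and the conclusions follow as for Theorem 2. ∎
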